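# Collapse of the Clause Hierarchy for Prolog Programs with Linear Data Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how the expressive power of linearly covering programs grows with the number of clauses, when bodies may be long and auxiliary symbols may be introduced. Apart from short inputs, the power to define sets of lists stops growing at three clauses. For every finite set of letters there is a constant $n_0$ such that a set of lists of length at least $n_0$ is definable by a linearly covering program iff it is decidable in time $2^{O(n)}$, iff it is definable by such a program with three clauses. Two clauses are not enough. With no condition on lengths, nine clauses suffice for lists of bits, and a number depending only on the target signature suffices for relations on arbitrary terms. We also show that programs of at most $m$ clauses, with no bound on body-length, are inferable from positive data only for $m=1$. Non-inferability was known for $m\ge4$.

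## 1. Introduction

The subject of this paper is the number of clauses needed to define a concept by a *linearly covering program*. These programs were introduced by Arimura and Shinohara [AS93]. Their subgoals may communicate through local variables, but the amount of data cannot increase on the way.

The number of clauses is a basic parameter of inference from positive data. Gold [Gol67] showed that no inferable class contains all finite concepts and an infinite one. Shinohara [Shi91] escaped this obstacle for linear programs, which have no local variables, by bounding the number of clauses. Arimura and Shinohara proved the inferability of linearly covering programs with at most $m$ clauses of body-length at most $k$. They also showed that $k$ cannot be dropped if $m\ge4$. Later work treated wider classes [Kri00], bounds on the number of local variables [MS99], and mind changes [JS02].

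It is natural to ask what the bound $m$ excludes by itself. Does each further clause make new concepts definable? To say merely that a term is a list of bits, we write three clauses:

$$\mathrm{bits}([\,];).\qquad \mathrm{bits}([0|x];)\leftarrow \mathrm{bits}(x;).\qquad \mathrm{bits}([1|x];)\leftarrow \mathrm{bits}(x;).$$

We show that this concept needs three clauses, and that beyond a fixed length of input *no definable set of lists needs more*. The definable sets are those in $\mathrm E=\mathrm{DTIME}(2^{O(n)})$. The count includes the clauses for auxiliary predicates, and the input is an ordinary list.

The appearance of exponential time is to be expected from Shapiro's correspondence between logic programs and alternating machines [Sha84], and from Hofmann's theorem on non-size-increasing functional programs [Hof02]. Our contribution is the number of clauses, for which there are two close precedents. Devienne et al. [DLP96] showed that one fact, one rule and one goal have the power of Turing machines. Their simulation lets terms grow without bound. Gottlob and Papadimitriou [GP03] showed that Datalog programs with one rule and one fact capture polynomial time on ordered structures, given a special representation of the data and certain predefined relations. Here we have no room for growth, no special representation and no predefined relation. We borrow from [GP03] the idea of joining all rules into one body and satisfying the unused ones by dummy values. We select a rule by conditional exchanges, in the spirit of conservative logic [FT82].

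Section 2 fixes the notation and recalls known results. In Section 3, we introduce guarded linear programs and simulate them by two linearly covering clauses. In Section 4, we prove the collapse and its optimality, and derive the consequences for inference. Section 5 states what remains open.

## 2. Preliminaries

For standard notions of logic programming, see [Llo87]. A first order language has finitely many predicate and function symbols. An atom is written $p(\mathbf s;\mathbf t)$, with input arguments $\mathbf s$ and output arguments $\mathbf t$. The least Herbrand model of $P$ is $M(P)$, and $M(p,P)$ is its restriction to the predicate $p$.

The size $|\mathbf t|$ counts the occurrences of symbols in $\mathbf t$. The multiset $⟦\mathbf t⟧$ has one copy of $x$ for each occurrence of a variable $x$, and one *unit* $\mathbf 1$ for each occurrence of a function symbol, constants included. We reserve single brackets for lists.

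**Definition.** ([AS93]) *Blocks* are the triples of a goal and two multisets generated as follows.

1. $(\emptyset,\mathbf x,\mathbf y)$ is a block if $\mathbf y\subseteq\mathbf x$.
2. $(p(\mathbf s;\mathbf t),⟦\mathbf s⟧,⟦\mathbf t⟧)$ is a block.
3. Blocks $(G,\mathbf x,\mathbf y)$ and $(G',\mathbf x',\mathbf y')$ give the block $(G+G',\mathbf x+\mathbf x',\mathbf y+\mathbf y')$.
4. Blocks $(G,\mathbf x,\mathbf y)$ and $(G',\mathbf y,\mathbf z)$ give the block $(G+G',\mathbf x,\mathbf z)$.

A clause $p(\mathbf s;\mathbf t)\leftarrow G$ is *linearly covering* if $(G,⟦\mathbf s⟧,⟦\mathbf t⟧)$ is a block. A *linearly covering program* is a finite set of such clauses.

Note that a variable may occur in the outputs of several subgoals. A sequential form of the definition is convenient. A *run* of $q_1(\mathbf s_1;\mathbf t_1),\dots,q_k(\mathbf s_k;\mathbf t_k)$ is a sequence of multisets $\mathbf x_0,\dots,\mathbf x_k$, called *stocks*, such that

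$$⟦\mathbf s_i⟧\subseteq\mathbf x_{i-1},\qquad \mathbf x_i=\mathbf x_{i-1}-⟦\mathbf s_i⟧+⟦\mathbf t_i⟧ .$$

**Lemma 2.1.** $(G,\mathbf x,\mathbf y)$ is a block iff some ordering of $G$ has a run from $\mathbf x$ whose last stock includes $\mathbf y$.

**Proof.** A run remains a run if one multiset is added to all its stocks. Hence runs can be concatenated in cases 3 and 4, which proves the "only if" part by induction. Conversely, each step of a run is a block by cases 1–3. Join the steps and a final empty block by case 4. ∎

**Definition.** Fix a finite set $\Sigma$ of function symbols and a predicate $p$ with at least one input. A *relation* is a set $R$ of ground atoms over $p$ and $\Sigma$. It is *non-increasing* if $|\mathbf t|\le|\mathbf s|$ for all $p(\mathbf s;\mathbf t)\in R$. A program $P$, possibly with auxiliary predicate and function symbols, *defines* $R$ if $M(p,P)=R$.

We identify a word over a finite set $A$ of letters with the list of its letters, and a language $L\subseteq A^*$ with the relation $\{p(w;)\mid w\in L\}$. Thus a program defining $L$ must reject every term that is not a word, including the terms with auxiliary symbols.

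**Lemma 2.2.** A relation defined by a linearly covering program is non-increasing and belongs to $\mathrm E$.

**Proof.** The size bound is that of [AS93, Lemma 4.3], and follows by induction on proof trees. Let $\theta$ instantiate the clause at the root. Give a unit the weight 1 and a variable $x$ the weight $|x\theta|$. By the induction hypothesis, the weight of the stock does not increase along the run of the body. Hence all inputs and outputs in the tree have size at most the input size $n$ of the root.

It therefore suffices to use the ground instances whose variables have values of size at most $n$. They form a propositional Horn program of size $2^{O(n)}$, whose least model is computable in time $2^{O(n)}$. ∎

We use three known results. The first is the equality $\mathrm E=\mathrm{ASPACE}(n)$ combined with tape compression.

**Theorem 2.3.** ([CKS81]) Every language in $\mathrm E$ is accepted by a one-tape alternating Turing machine that, on input $w$, never leaves the cells initially holding ${\vdash}w{\dashv}$.

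A class of concepts is *inferable from positive data* if some algorithm, reading any enumeration of any concept in the class, converges to a correct description of it.

**Theorem 2.4.** ([Ang80]) Every concept $R$ of a class inferable from positive data has a finite subset $F$ such that no concept $R'$ of the class satisfies $F\subseteq R'\subsetneq R$.

**Theorem 2.5.** ([AS93]) Fix a first order language and $k,m>0$. Let $P$ range over the linearly covering programs with at most $m$ clauses of body-length at most $k$. Then both the class of the sets $M(P)$ and the class of the sets $M(p,P)$ are inferable from positive data.

## 3. Guarded Linear Programs

We pass through an intermediate class of programs, which need not be linearly covering.

**Definition.** A *guarded linear program* is a finite set of clauses

$$r(s)\leftarrow z_1=c_1,\dots,z_l=c_l,\ r(t_1),\dots,r(t_k)\qquad(l,k\ge0),$$

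where each $z_i$ is a variable of $s$, each $c_i$ is a constant, and $⟦t_i⟧\subseteq⟦s⟧$ for each $i$ separately. A *guard* $z=c$ holds when $z$ is instantiated to $c$. The term $s$ is the *pattern* of the clause.

Our simulation will need spare space for each distinct pattern, but none for further clauses with the same pattern. So we first show that a fixed set of patterns serves for all of $\mathrm E$. With a constant $\kappa_0$ and function symbols $\mathrm{cfg}$, $\mathrm{in}$ and $h$, put

$$\mathrm{start}(b_1,\dots,b_{2N};t)=\mathrm{cfg}\bigl(\kappa_0,\ \mathrm{in}(h(b_1,b_2,\dots h(b_{2N-1},b_{2N},[\,])\dots),\,t),\ [\,],[\,],[\,],[\,]\bigr).$$

**Lemma 3.1.** For every $A$ there is a finite set $H$ of terms with the following property. For every $L\subseteq A^*$ in $\mathrm E$, there is a guarded linear program $S$ with patterns in $H$ such that

$$r(\mathrm{start}(b_1,\dots,b_{2N};t))\in M(S)\iff[b_1,\dots,b_{2N}|t]\in L$$

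for all $N\ge0$ and all ground terms $b_1,\dots,b_{2N},t$ of any extension of the language of $S$.

**Proof.** *The machine.* Consider machines with a finite control, a one-way input and two initially empty stacks. A state $\kappa$ may have any number of instructions of these kinds:

- *read* the next two letters $ab$ and go to $\kappa'$;
- *finish* reading, provided the unread input is a given word $v$ of length at most 1, and go to $\kappa'$;
- *pop* or *push* a given symbol $\gamma$ on a given stack and go to $\kappa'$;
- *branch* to both $\kappa'$ and $\kappa''$, which may be equal;
- *accept*, with no successor.

Inductively, a configuration is accepted if all its successors under some applicable instruction are accepted.

Take a Turing machine for $L$ from Theorem 2.3, with tape alphabet $\Delta$. We may assume that it starts on $\dashv$. Choose $K$ with $K!\ge(\#\Delta+1)^{6K+1}$, and take $K$ stack symbols, distinct from the states. Assign to each word over $\Delta$ of length at most $6K+1$ its own permutation of the stack symbols, called its *code*.

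Our machine starts in a state $\kappa_0$ that is never entered again. Its first phase consists of $\nu=\lfloor n/(6K)\rfloor$ rounds, where $n$ is the length of the input. In each round it reads $6K$ letters into its control and pushes the code of this piece of tape on the first stack. Then it reads the remaining letters, finishes, and keeps them in its control as the last piece. The markers $\vdash$ and $\dashv$ are attached to the first and last pieces.

In the second phase it simulates the Turing machine, keeping the scanned piece in its control. When the head leaves this piece, it pushes the code on one stack and pops the code of the neighbor from the other. Existential choices become alternative instructions, and universal choices become branches.

This machine accepts $L$, and it accepts only after finishing. Since codes are permutations, *the stacks never hold more than $\nu+1$ copies of any symbol*.

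*The program.* Abbreviate $r(\mathrm{cfg}(k,i,x,x',y,y'))$ by $r(k,i,x,x',y,y')$. The arguments are the state, the input, the two stacks, and two lists that form a *pool* of spare constants. Translate the instructions of a state $\kappa$ as follows, with $\delta$ ranging over all states and stack symbols. The second stack is treated like the first.

$$\begin{array}{ll}
\text{read}& r(k,\mathrm{in}(h(a,b,u),z),x,x',y,y')\leftarrow k=\kappa,\ r(\kappa',\mathrm{in}(u,z),x,x',[\delta|y],y')\\
& r(k,\mathrm{in}([\,],[a,b|z]),x,x',y,y')\leftarrow k=\kappa,\ r(\kappa',\mathrm{in}([\,],z),x,x',[\delta|y],y')\\
\text{finish}& r(k,\mathrm{in}([\,],v),x,x',y,y')\leftarrow k=\kappa,\ r(\kappa',0,x,x',y,y')\\
\text{pop}& r(k,i,[c|x],x',[k'|y],y')\leftarrow k=\kappa,\ k'=\kappa',\ c=\gamma,\ r(k',i,x,x',[k,c|y],y')\\
\text{push}& r(k,i,x,x',[k',c|y],y')\leftarrow k=\kappa,\ k'=\kappa',\ c=\gamma,\ r(k',i,[c|x],x',[k|y],y')\\
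\text{branch}& r(k,i,x,x',[k',k''|y],y')\leftarrow k=\kappa,\ k'=\kappa',\ k''=\kappa'',\\
&\qquad r(k',i,x,x',[k,k''|y],y'),\ r(k'',i,x,x',[k,k'|y],y')\\
\text{accept}& r(k,i,x,x',y,y')\leftarrow k=\kappa
\end{array}$$

Add three clauses without guards. Two move the first entry of one pool list to the other, and the third exchanges the first two entries of the first pool list. Together they rearrange the pool arbitrarily.

All these clauses are guarded linear. In particular, reading frees at least three units, which pay for $\kappa'$, $\delta$ and one list constructor. The possible patterns depend only on $A$. Let $H$ be the set of them.

*Correctness.* Suppose $r(\mathrm{start}(b_1,\dots,b_{2N};t))$ has a proof tree. Each branch passes through a finish clause, and the read and finish clauses match only letters. Hence $[b_1,\dots,b_{2N}|t]$ is a word. Erasing the pools gives an accepting computation, so this word is in $L$.

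Conversely, an accepting computation gives a proof tree if the pool always holds the constants required. A round of the first phase has $3K$ read steps, which put $3K$ constants of our choice in the pool. The $K$ pushes that follow need $2K$ of them. Thus $K$ choices per round remain free. If $\nu$ is large enough, we use these to supply one copy of each stack symbol and three copies of each state of the second phase.

The second phase only moves constants among the state argument, the stacks and the pool. So the pool always has two copies of each state of this phase. There are at least $\nu+1$ copies of each stack symbol in total, so the pool also has every symbol that is to be pushed. Hence all but finitely many words of $L$ are derived.

For each missing word, add to the machine a path of new states that starts at $\kappa_0$, reads this word, finishes and accepts. Its clauses take nothing from the pool and have their patterns in $H$. The machine still accepts $L$, and now every word of $L$ is derived. ∎

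Next we simulate a guarded linear program $S=\{C_1,\dots,C_J\}$ with patterns in $H$ by two clauses. For a term $s$, let $s^\circ$ result from replacing every variable by the constant $0$. Let $\mathbf d$ be the sequence consisting of $0,0$ and one entry $s^\circ$ for each $s\in H$.

Rename the clauses of $S$ apart, and let $s_j$ be the pattern of $C_j$. Take new variables $X,Y,Z,W,W_j,U_j,V_j$, a new ternary function symbol $\langle\cdot,\cdot,\cdot\rangle$, and a new function symbol $g$. Let $\mathbf d_j$ be $\mathbf d$ with the entry for the pattern of $C_j$ replaced by $W_j$. We abbreviate

$$\mathrm{gate}(\alpha,\beta;\alpha',\beta')=q(\langle\alpha,\beta,Z\rangle;\langle\alpha',\beta',Z\rangle).$$

**Definition.** The program $Q_S$ consists of the fact $q(X;X)$ and the rule

$$q\bigl(\langle X,Y,g(U_0,V_0,W,Z,\mathbf d)\rangle;\ \langle Y,X,g(U_J,V_J,W,Z,\mathbf d)\rangle\bigr)\leftarrow G_1,\dots,G_J ,$$

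where $G_j$ consists of the following subgoals, in this order.

**(3.1)** $\mathrm{gate}([W|U_{j-1}],[s_j^\circ|V_{j-1}];\ [W_j|U_j],[s_j|V_j])$.

**(3.2)** For each guard $z=c$ of $C_j$, the pair

$$\mathrm{gate}([z|U_j],[c|V_j];\ [z|U_{j-1}],[c|V_{j-1}]),\quad \mathrm{gate}(U_{j-1},V_{j-1};U_j,V_j).$$

**(3.3)** For each body atom $r(t)$ of $C_j$, the pair

$$q(\langle X,Y,g(U_j,V_j,t,Z,\mathbf d_j)\rangle;\langle X,Y,g(U_{j-1},V_{j-1},t,Z,\mathbf d_j)\rangle),\quad \mathrm{gate}(U_{j-1},V_{j-1};U_j,V_j).$$

**(3.4)** $\mathrm{gate}(W_j,s_j;\ W,s_j^\circ)$.

The rule has two uses. When all its subgoals are solved by the fact, it exchanges $X$ and $Y$, and so implements the gates. With the gates available, it can certify $r(W)$ by exchanging $U_0$ and $V_0$.

**Lemma 3.2.** $Q_S$ is linearly covering.

**Proof.** Only the rule needs checking. Let $D=2+|\mathbf d|$, so that $D-|s_j^\circ|\ge4$. We show that the stock before $G_j$ consists of $X,Y,Z,W,U_{j-1},V_{j-1}$ and $D$ units. For $j=1$ this is the input of the head.

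Subgoal (3.1) needs $Z,W,U_{j-1},V_{j-1}$ and $3+|s_j^\circ|$ units. It leaves the stock

$$\{X,Y,Z,W_j,U_j,V_j\}+⟦s_j⟧+(D-|s_j^\circ|\text{ units}).$$

The first subgoal of (3.2) needs $z,Z,U_j,V_j$ and four units. The first subgoal of (3.3) needs the displayed stock with $⟦t⟧$ in place of $⟦s_j⟧$, and $⟦t⟧\subseteq⟦s_j⟧$. Each of them replaces $U_j,V_j$ by $U_{j-1},V_{j-1}$, and the following gate restores the stock. Finally, (3.4) replaces $W_j$ and $⟦s_j⟧$ by $W$ and $|s_j^\circ|$ units. This gives the required stock before $G_{j+1}$, or the output of the head if $j=J$. ∎

Let $z_0=g(0,0,0,0,\mathbf d)$. Define

$$\mathrm{flip}(u,v,w)=q(\langle0,0,g(u,v,w,z_0,\mathbf d)\rangle;\langle0,0,g(v,u,w,z_0,\mathbf d)\rangle),\qquad \mathrm{ask}(w)=\mathrm{flip}(0,1,w).$$

**Lemma 3.3.** For every ground term $w$, $\mathrm{ask}(w)\in M(Q_S)$ iff $r(w)\in M(S)$.

**Proof.** *Only if.* We prove the following by induction on proof trees. An atom of $M(Q_S)$ either has equal input and output, or has the form

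$$q(\langle x,y,g(u,v,w,z,\mathbf d)\rangle;\langle y,x,g(u',v',w,z,\mathbf d)\rangle),$$

where $(u,v)\ne(u',v')$ implies $r(w)\in M(S)$.

The form is clear from the two heads. It shows that a true gate either keeps its two arguments or exchanges them. Consider a ground instance of the rule, by $\theta$, with a true body and $(U_0,V_0)\theta\ne(U_J,V_J)\theta$. Choose $j$ with $(U_{j-1},V_{j-1})\theta\ne(U_j,V_j)\theta$.

Gate (3.1) must then exchange its arguments, so $s_j\theta=W\theta$. The first gate of each pair (3.2) must do the same, so $z\theta=c$. The induction hypothesis for the first subgoal of each pair (3.3) gives $r(t\theta)\in M(S)$. Thus $C_j$ derives $r(W\theta)$.

*If.* Put $X=\alpha$ and $Y=\beta$ in the rule, and set all other variables to $0$. Every subgoal becomes an instance of the fact. Therefore

$$q(\langle\alpha,\beta,z_0\rangle;\langle\beta,\alpha,z_0\rangle)\in M(Q_S)\quad\text{for all ground }\alpha,\beta. \tag{3.5}$$

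We show by induction on a proof of $r(w)$ that $\mathrm{flip}(u,v,w)\in M(Q_S)$ for all ground $u,v$. Let the proof end with the instance $C_j\sigma$. Instantiate the rule as follows.

- $X=Y=0$, $Z=z_0$ and $W=w$.
- $(U_i,V_i)=(u,v)$ for $i<j$, and $(U_i,V_i)=(v,u)$ for $i\ge j$.
- For $i\ne j$, $W_i=w$ and the variables of $C_i$ are $0$.
- $W_j=s_j^\circ$, and the variables of $C_j$ are given by $\sigma$.

For $i\ne j$, all subgoals of $G_i$ are instances of the fact. Since $s_j\sigma=w$ and the guards of $C_j\sigma$ hold, all gates of $G_j$ have the form (3.5). Since $\mathbf d_j$ becomes $\mathbf d$, the remaining subgoals are the atoms $\mathrm{flip}(v,u,t\sigma)$, which are true by the induction hypothesis. The head is $\mathrm{flip}(u,v,w)$. ∎

## 4. Main result

It remains to find room for $z_0$ and $\mathbf d$. We obtain it by repacking the beginning of the input.

**Theorem 4.1.** For every $A$ there is a number $n_0$ such that the following are equivalent for every $L\subseteq A^*$ with no word shorter than $n_0$.

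1. $L$ is defined by a linearly covering program.
2. $L\in\mathrm E$.
3. $L$ is defined by a linearly covering program of three clauses.

**Proof.** By Lemma 2.2, it suffices to derive 3 from 2. Take $S$ from Lemma 3.1, and add to $Q_S$ the clause

$$p([b_1,\dots,b_{2N}|z];)\leftarrow\mathrm{ask}(\mathrm{start}(b_1,\dots,b_{2N};z)), \tag{4.1}$$

where $b_1,\dots,b_{2N},z$ are distinct variables. Each variable occurs once in the input of the head and once in the input of the subgoal. The former has $2N$ units. The latter has $N+N_0$ units, where $N_0$ depends only on $H$, and hence only on $A$.

So (4.1) is linearly covering for $N=N_0$, and $Q_S$ is so by Lemma 3.2. By Lemmas 3.1 and 3.3, the three clauses define the set of words of $L$ of length at least $n_0=2N_0$. ∎

The number three is optimal, whatever value is allowed for $n_0$.

**Theorem 4.2.** Let $A$ have at least two letters. No linearly covering program of at most two clauses defines a language that contains all sufficiently long words over $A$.

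**Proof.** Suppose that $P$ does. The term $[\,[\,]\,]$ is not a subterm of any word. So if all ground instances of a term are words, the term is ground. Hence $M(p,P)$, being infinite, is not the set of instances of finitely many atoms.

It follows that $P$ has one fact and one rule, and that the rule is applied at least once. Its first application shows that all its subgoals have the predicate of the fact. If its head had another predicate, the atoms it derives would be the instances of one atom, found by unifying the subgoals with variants of the fact. This has been excluded. Thus $P$ is

$$p(t_0;).\qquad p(s;)\leftarrow p(t_1;),\dots,p(t_k;).$$

with $t_0$ ground.

All long words are instances of $s$. This forces $s=[x_1,\dots,x_l|z]$ with $l\ge0$ and distinct variables. Each of these occurs in the body, since otherwise we could give it the value $[\,[\,]\,]$. It occurs only once, because $⟦t_1⟧+\dots+⟦t_k⟧\subseteq⟦s⟧$ by Lemma 2.1.

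Fix two letters, and let $\pi(t)\in\mathbb Z^2$ count their occurrences in $t$. The vector $e=\pi(s\theta)-\sum_i\pi(t_i\theta)$ does not depend on $\theta$. A proof tree with $\rho$ applications of the rule has $1+\rho(k-1)$ leaves. So the word $w$ at its root satisfies

$$\pi(w)=\pi(t_0)+\rho\,\bigl(e+(k-1)\pi(t_0)\bigr).$$

These vectors lie on one line, whereas those of all long words do not. ∎

Next we treat short words. They can be listed as facts, but a chain of subgoals is more economical. It refines the chain used in [AS93, Theorem 4.9].

**Lemma 4.3.** Let $A=\{a_1,\dots,a_\ell\}$. There is a linearly covering program $B$ of $\ell+3$ clauses with the following property. For each $S$ and each finite $F\subseteq A^*$, the program $Q_S\cup B$ and one nonrecursive linearly covering clause for $p$ define $F$. The added clauses use no auxiliary function symbol and do not affect the atoms $\mathrm{ask}(w)$.

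**Proof.** Let $B$ be

$$\begin{array}{l}
\mathrm{dec}([a_{i+1}|z];[a_i|z]).\qquad(1\le i<\ell)\\
\mathrm{dec}([a_1,a_1];[a_\ell]).\\
\mathrm{dec}([a_1,x|z];[a_\ell|y])\leftarrow\mathrm{dec}([x|z];y).\\
\mathrm{dec}([\,];[\,]).\\
q([a_1];[\,]).
\end{array}$$

All arguments in the rule of $Q_S$ have the form $\langle\cdot,\cdot,\cdot\rangle$, so this rule never uses the new fact for $q$.

Number the words bijectively by $\mathrm{rank}([\,])=0$ and $\mathrm{rank}([a_i|z])=i+\ell\cdot\mathrm{rank}(z)$. By induction, $\mathrm{dec}$ lowers each rank greater than 1 by one, has no value at rank 1, and fixes rank 0. On words, $q$ is the identity with one additional step, from rank 1 to rank 0. For both predicates, if the output of a true atom is a word, so is its input.

Let $T\ge1$ bound the ranks in $F$. Take the clause $p(x_1;)\leftarrow E_1,\dots,E_T$, where $x_{T+1}$ stands for $[\,]$ and

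$$E_i=\begin{cases}q(x_i;y_i),\ \mathrm{dec}(y_i;x_{i+1})&\text{if the word of rank $i$ is in $F$,}\\ \mathrm{dec}(x_i;x_{i+1})&\text{otherwise.}\end{cases}$$

Only words can satisfy the body, and a word of rank greater than $T$ does not reach $[\,]$ in time. A word of rank $i$ with $1\le i\le T$ has $x_i=[a_1]$. It passes $E_i$ iff it belongs to $F$, and then it stays at $[\,]$. The empty word always passes. If $[\,]\notin F$, we exclude it by replacing $x_1$ with $[x|z]$. ∎

**Theorem 4.4.** Every language $L\subseteq A^*$ in $\mathrm E$ is defined by a linearly covering program of $\#A+7$ clauses. For lists of bits, nine clauses suffice.

**Proof.** Use the program of Theorem 4.1 for the long words of $L$ and Lemma 4.3 for the others, with the same $Q_S$. ∎

The collapse extends to arbitrary terms and to predicates with outputs.

**Theorem 4.5.** For every $\Sigma$ and $p$ there is a number $m$ such that the following are equivalent for every relation $R$.

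1. $R$ is defined by a linearly covering program.
2. $R$ is non-increasing and belongs to $\mathrm E$.
3. $R$ is defined by a linearly covering program of at most $m$ clauses.

**Proof.** Again we derive 3 from 2. Consider an atom $p(\mathbf s;\mathbf t)$ with $n=|\mathbf s|\ge4$ and $|\mathbf t|\le n$. Write it on two tracks of length $n$. The first holds $\mathbf s$ in prefix notation. The second holds blanks $\square$ followed by $\mathbf t$ in prefix notation. Cut the tracks into groups of two columns, except that the last group has four or five. These groups are the letters of a set $A$ depending only on $\Sigma$.

Take $n_0\ge1$ for $A$ from Theorem 4.1. List as facts the atoms of $R$ with $n<2n_0+2$. Their number is bounded independently of $R$. The other atoms give a language $L\in\mathrm E$ of words of length at least $n_0$. Take its three clauses, and change the head $p(l;)$ of (4.1) to $\mathrm{test}(l;l)$. The clause remains linearly covering, since its subgoal leaves the stock unchanged.

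The remaining clauses do not depend on $R$. For $c\in\Sigma\cup\{\square\}$, take a new unary symbol $\hat c$ and a new constant $\bar c$. Represent a string $c_1\cdots c_n$ by $\hat c_1(\cdots\hat c_{n-1}(\bar c_n)\cdots)$, which has size $n$. The following clauses convert $k$ terms over $\Sigma$ to their prefix notation. In the clauses for $\mathrm{flat}_1$, $c$ ranges over the constants of $\Sigma$ and $f$ over its other symbols. The index $k$ is bounded by the arities of $p$ and of the symbols in $\Sigma$.

$$\begin{array}{l}
\mathrm{cat}(\bar c,y;\hat c(y)).\qquad \mathrm{cat}(\hat c(x),y;\hat c(z))\leftarrow\mathrm{cat}(x,y;z).\\
\mathrm{flat}_1(c;\bar c).\qquad \mathrm{flat}_1(f(x_1,\dots,x_k);\hat f(y))\leftarrow\mathrm{flat}_k(x_1,\dots,x_k;y).\\
\mathrm{flat}_k(x_1,\dots,x_k;z)\leftarrow\mathrm{flat}_1(x_1;y),\ \mathrm{flat}_{k-1}(x_2,\dots,x_k;y'),\ \mathrm{cat}(y,y';z).\quad(k\ge2)
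\end{array}$$

For $i=1,2$ and each two-column letter $a$ whose $i$-th track is $c_1c_2$, add

$$\mathrm{enc}_i(\hat c_1(\hat c_2(x));[a|y],z)\leftarrow\mathrm{enc}_i(x;y,z).$$

For each longer letter $a$ whose $i$-th track is represented by $\tau$, add the fact $\mathrm{enc}_i(\tau;[a],e_a)$. Here $e_a$ represents one blank if $a$ has four columns, and two blanks if it has five. Thus $\mathrm{enc}_i$ guesses a word with a prescribed $i$-th track.

In each of these conversion clauses, the last stock equals the multiset of the head output, so the run can be reversed. Hence exchanging inputs and outputs in all atoms gives linearly covering definitions of the converse relations, which we name $\mathrm{enc}_2^{-1}$ and $\mathrm{flat}_k^{-1}$. If $p$ has $k$ inputs and $l$ outputs, add finally

$$\begin{array}{l}
\mathrm{strip}(x;x).\qquad\mathrm{strip}(\hat\square(x);y)\leftarrow\mathrm{strip}(x;y).\\
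p(\mathbf x;\mathbf y)\leftarrow\mathrm{flat}_k(\mathbf x;u),\ \mathrm{enc}_1(u;w,z),\ \mathrm{test}(w;w),\\
\qquad\qquad\quad\mathrm{enc}_2^{-1}(w,z;v),\ \mathrm{strip}(v;v'),\ \mathrm{flat}_l^{-1}(v';\mathbf y).
\end{array}$$

The last three subgoals are omitted if $l=0$. These clauses are linearly covering. The last body holds exactly when some word of $L$ has $\mathbf x$ and $\mathbf y$ on its two tracks. Prefix notation is unambiguous, so the program defines $R$. ∎

So far the auxiliary constants have depended on the target, whereas an inference machine works in one first order language. One language suffices for each fixed exponential time bound, and in particular for all of polynomial time.

**Theorem 4.6.** For every integer $c\ge1$ there are a first order language, a program $B_c$ of seven clauses and a number $k$ such that the following hold, within this language, for every $L\subseteq\{0,1\}^*$ decidable in time $O(2^{cn})$.

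1. $L$ is defined by a linearly covering program consisting of $B_c$ and two nonrecursive clauses.
2. For some $n$, the set of words of $L$ of length at least $n$ is defined by a linearly covering program of three clauses of body-length at most $k$.

**Proof.** Encode deterministic Turing machines by bit strings of odd length. Let $L_c$ consist of the words $u\#w$ such that $w$ is a bit string and machine $u$ accepts $w$ within $2^{(c+1)n}$ steps, where $n$ is the length of $w$. Universal simulation has polynomial overhead, so $L_c\in\mathrm E$. Take $S$ for $L_c$ from Lemma 3.1 and $B$ for $\{0,1\}$ from Lemma 4.3. Put $B_c=Q_S\cup B$, and let $k$ be the body-length of the rule of $Q_S$.

Let machine $u$ decide $L$ in time $O(2^{cn})$. In the subgoal of (4.1), insert the letters of $u\#$ before $b_1$. This costs a number of units independent of $N$. For large $N$, the clause is therefore linearly covering, and $u$ meets the time bound on all words of length at least $2N$. This clause and $Q_S$ prove 2. Lemma 4.3 supplies the shorter words and proves 1. ∎

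By Theorem 2.5, the class in statement 2 is inferable from positive examples of $p$. Thus a single inferable class of three-clause programs contains every polynomial time set of bit lists, up to the loss of finitely many words.

Finally, we find the exact number of clauses at which the bound on body-length becomes necessary. No auxiliary symbol is used here.

**Theorem 4.7.** Fix a first order language with a constant, a binary function symbol, and a predicate with one input and one output. Let $m\ge1$. The class of least Herbrand models of linearly covering programs with at most $m$ clauses is inferable from positive data iff $m=1$.

**Proof.** A single clause with a nonempty body has the empty model. Hence for $m=1$ we may bound the body-length by 1 and apply Theorem 2.5.

Let $m\ge2$. Write the constant and the function symbol in list notation, and call the predicate $\mathrm{rot}$. The program $P_\infty$ given by

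$$\mathrm{rot}([x];[x]).\qquad\mathrm{rot}([x,y|z];[y|w])\leftarrow\mathrm{rot}([x|z];w).$$

moves the first entry of a nonempty list to its end. For $n\ge2$, obtain $P_n$ by appending to the body of the rule the cycle of $n!$ subgoals

$$\mathrm{rot}(w;w_1),\ \mathrm{rot}(w_1;w_2),\ \dots,\ \mathrm{rot}(w_{n!-1};w).$$

All these programs are linearly covering, and $M(P_n)\subseteq M(P_\infty)$.

A nonempty list of length at most $n$ is restored by $n!$ rotations. By induction on length, $M(P_n)$ therefore contains every atom of $M(P_\infty)$ whose lists have length at most $n+1$. On the other hand, let $w$ have length $n!+1$ and exactly one entry different from $[\,]$. It is not restored by $n!$ rotations, so the atoms of $M(P_\infty)$ with an output $[y|w]$ are missing from $M(P_n)$.

Thus every finite subset of $M(P_\infty)$ lies in some $M(P_n)\subsetneq M(P_\infty)$. By Theorem 2.4, the class is not inferable. ∎

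## 5. Conclusion

When bodies and auxiliary symbols are unrestricted, a constant number of linearly covering clauses defines everything that any number can define. For sets of lists beyond a fixed length, over at least two letters, this constant is exactly three. Inferability from positive data is already lost with two clauses.

Some questions remain. For bit lists with no condition on length, we have only placed the least sufficient number of clauses between three and nine. We have not decided whether the hierarchy collapses if only predicates, and no function symbols, may be introduced. Lastly, our simulation lets a variable occur in the outputs of several subgoals, as the definition in [AS93] permits. We do not know what happens when every output variable must be new.
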